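# Consensus with Almost All Orientations Reversed on Weighted Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planar single-integrator agents on a connected undirected graph reach consensus if every frame is misaligned by less than $\pi/2$, and diverge if every frame is misaligned by more. We ask how many agents can be beyond $\pi/2$ in a network that still reaches consensus. Given $N$ agents with a common angle $\theta$, where $\cos\theta<0$, we construct a fixed weighted undirected graph on which they reach consensus together with $O(\log N)$ additional agents of suitably chosen angles. Conversely, for fixed $\epsilon>0$, every weighted undirected network of $n$ agents that reaches consensus contains $\Omega(\log n/\log\log n)$ agents with $\cos\theta_i>-\epsilon$. The freedom to choose the weights is essential: with unit weights, $N$ agents of angle $\pi$ need more than $\sqrt{N/2}$ others.

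## I. Introduction

Consensus laws bring a group of agents to one point using relative positions [1]. They presuppose that each agent moves in the direction it intends. If the frame of agent $i$ is misaligned by $\theta_i$, its velocity is rotated by that angle. When $\cos\theta_i<0$, the agent moves away from the weighted mean of its neighbors. When $\theta_i=\pi$, it moves straight away, and we call it *reversed*.

Ren [2] studied a rotation common to all agents. Ahn, Trinh and Lee [3] (see also [4]) allowed different angles on a connected undirected graph with unit weights. They proved consensus when all $\cos\theta_i$ are positive and divergence when all are negative. Their Remark 1 leaves the mixed case open, and each of their convergent examples has at most one negative cosine.

For weighted graphs, Li, Li and Rajan [5, Theorem 1] give a weaker sufficient condition: $\sum_i x_i^2\cos\theta_i>0$ for every nonzero real $x$ with zero sum. It forces $\cos\theta_i+\cos\theta_j>0$ for every pair, so it admits at most one negative cosine and no reversed agent. (Their arXiv version also states it as necessary; Example 1 shows that it is not.) The law of [6] accommodates negative definite scalings, but each agent must know and correct its sign. Horn and Steinberg [7] studied the eigenvalues of a given unitary matrix times an arbitrary positive definite matrix, without the sign pattern of a Laplacian.

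This paper makes two main contributions, both for arbitrary symmetric nonnegative weights. First, we show that the condition of [3] can fail at almost every agent. For $N$ agents with a common angle of negative cosine, $O(\log N)$ additional agents suffice, provided that we may choose their angles and the graph weights. All agents run the unmodified law. Second, we prove that this number cannot be reduced by more than a factor of order $\log\log N$.

Section II formulates the problem, and Section III proves the two bounds. Section IV gives elementary examples. Section V treats unit weights and limitations, and Section VI concludes.

## II. Problem Formulation

Let $D(\theta)$ be the planar rotation by $\theta$. The positions $p_i\in\mathbb R^2$ obey

$$\dot p_i=-D(\theta_i)\sum_{j=1}^n a_{ij}(p_i-p_j),\qquad a_{ij}=a_{ji}\ge0. \tag{1}$$

*Consensus* means that, from every initial state, all positions converge to a common limit. It requires a connected graph.

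Identify $\mathbb R^2$ with $\mathbb C$. Let $L$ be the weighted Laplacian and $W=\operatorname{diag}(w_i)$, where $w_i=e^{-\mathrm i\theta_i}$. Then (1) reads $W\dot p=-Lp$. Put

$$\chi(s)=\det(L+sW). \tag{2}$$

A polynomial is *Hurwitz* if it has no zero in $\operatorname{Re}s\ge0$. Consensus holds exactly when $\chi(s)/s$ is Hurwitz.

As an intermediate device, we use connected weighted graphs whose nodes have arbitrary complex *masses* $w_i$, possibly zero. Such a network is *stable* if $\chi(s)/s$ is Hurwitz. Multiplying all masses by a positive number preserves stability. An agent is a node with $|w_i|=1$.

A *branch* is a set of nodes joined to the rest of the network only through one node, the *hub*. Its *internal determinant* is its principal minor in $L+sW$. Its *admittance* is its total contribution to the hub's diagonal entry after its nodes are eliminated by a Schur complement, as in Kron reduction [8]. For branches on the same hub, admittances add and internal determinants multiply.

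For example, let $q(s)=\prod_{j=1}^d(1+\tau_js)$. The *star of weight $a$ and polynomial $q$* consists of $d$ pendant nodes with masses $a\tau_j$, each joined to the hub with weight $a$. It has

$$\text{internal determinant } a^dq,\qquad \text{admittance } a\,sq'/q. \tag{3}$$

Throughout, $\omega=e^{2\pi\mathrm i/3}$ and $\mathbf 1$ is the all-ones vector.

## III. Convergence and Stability Analysis

### A. Logarithmically many additional agents suffice

We first convert nodes of small mass into agents.

**Lemma 1.** Each of the following operations preserves stability.

(a) Replace all zero masses by a sufficiently small positive number.

(b) Suppose all masses are nonzero and one of them is $m=m'+m''$, with $m'm''\ne0$ and $\operatorname{Re}(1/m'+1/m'')>0$. Give that node mass $m'$, and attach to it a node of mass $m''$ by a sufficiently heavy edge.

Consequently, every node with $|m|<1/2$ can be replaced by three agents.

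*Proof.* (a) The set $S$ of massless nodes is proper, so $L_{SS}\succ0$ and $\deg\chi=n-|S|$. Let $\chi_\delta$ be the new polynomial when their mass is $\delta$. As $\delta\to0$, we have $\chi_\delta/s\to\chi/s$ and

$$\delta^{n-|S|}\chi_\delta(t/\delta)\to \text{const}\cdot t^{n-|S|}\det(L_{SS}+tI).$$

Thus the $|S|$ new zeros have negative real parts.

(b) For edge weight $a\to\infty$, the new polynomial divided by $as$ tends to $\chi/s$. The trace of $W^{-1}L$ shows that the one new zero is $-a(1/m'+1/m'')+O(1)$.

For the last claim, use (a) to assume that all masses are nonzero. Choose $w\in\{-1,\omega,\bar\omega\}$ with $|\arg(-m\bar w^2)|\le\pi/3$. Since $|\arg(1-m\bar w)|<\pi/6$, the number

$$\frac1{m-w}+\frac1w=\frac{-m\bar w^2}{1-m\bar w}$$

has positive real part. Hence (b) splits off $w$. The remaining mass has positive real part and modulus below 2. It is therefore a sum $w'+w''$ of unit complex numbers with $\operatorname{Re}(1/w'+1/w'')>0$, and (b) applies again. ∎

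For a Hurwitz polynomial $Q$, let

$$\mathcal F_Q=\{P/Q:\ \deg P\le\deg Q,\ P(0)=0\},$$

with the supremum norm on $\operatorname{Re}s\ge0$. The next lemma realizes any such admittance, up to a remainder with a distant pole. This includes $-s/(1+s)$, which acts as a negative conductance. Each doubling of the pole's distance costs boundedly many nodes.

**Lemma 2.** There is an absolute constant $\kappa\ge2$ with the following property. For each Hurwitz $Q$ there is $C_Q$ such that, for all $f\in\mathcal F_Q$ and integers $J\ge2$, some branch has:

- at most $C_QJ$ nodes, with masses of modulus at most $C_Q\kappa^J\|f\|$;
- a Hurwitz internal determinant;
- admittance $f+\psi$, where $\psi(0)=0$ and $\psi$ is analytic and bounded by $C_Q\kappa^J\|f\|$ on $\{\operatorname{Re}s\ge0\}\cup\{|s|\le2^{J-1}\}$.

*Proof.* Let $P=\sum P_js^j$ be Hurwitz with $P(0)=1$. For $t>0$, put $q=\sum P_js^j/(1+tj)$, so that $q+tsq'=P$. Join a massless node to the hub with weight $a$, and attach to this node the star of weight $at$ and polynomial $q$. Call this branch a *cell*. By (3), its internal determinant is a positive multiple of $P$. Its admittance is $a(1-q/P)$, which tends to $a(1-1/P)$ as $t\to\infty$. Its masses are proportional to $a$.

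Write $\mathcal F(\nu,m)$ for the space with denominator $(1+s/\nu)^m$. It has the basis $1-(1+s/\nu)^{-j}$, $1\le j\le m$. Suppose $\nu,\nu'$ have positive real parts and a nonreal ratio. Then $\alpha=(1-\nu/\nu')^{-1}$ is nonreal. So, for some $m'$ depending only on $\nu/\nu'$, the nonnegative combinations of $1,\alpha,\dots,\alpha^{m'}$ fill $\mathbb C$.

Consider the polynomials

$$P=(1+s/\nu)^j(1+s/\nu')^e,\qquad 1\le j\le m,\quad 0\le e\le m'.$$

By partial fractions, $1-1/P$ lies in $\mathcal F(\nu,m)\oplus\mathcal F(\nu',m')$. Its first component has coefficient $\alpha^e$ on the $j$th basis function and zero on the later ones. By downward induction on $j$, the nonnegative combinations of these components fill $\mathcal F(\nu,m)$. Their convex hull thus contains a ball about zero. This persists for the actual cell admittances at a fixed large $t$.

We obtain a *transfer step*: every $f\in\mathcal F(\nu,m)$ equals $y+\tilde f$, where $y$ is the admittance of boundedly many cells with masses $O(\|f\|)$, and $\tilde f\in\mathcal F(\nu',m')$ has norm $O(\|f\|)$.

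Now let $\nu_j=2^j\exp((-1)^j\mathrm i\pi/4)$. The ratios $\nu_j/\nu_{j+1}$ are $\pm\mathrm i/2$, so one value $m_0$ of $m'$ serves for all $j$. Replacing $s$ by $s/2^j$ preserves norms and divides masses by $2^j$. Hence the steps from $\mathcal F(\nu_j,m_0)$ to $\mathcal F(\nu_{j+1},m_0)$ have absolute constants. Let $\kappa\ge2$ bound $\|\tilde f\|/\|f\|$ in these steps.

Split the given $f$ into partial fractions. Each part can be transferred to $\nu_0$ or $\nu_1$, and then to $\mathcal F(\nu_2,m_0)$, with constants depending on $Q$. Another $J-2$ steps leave a remainder $-\psi\in\mathcal F(\nu_J,m_0)$. Its only possible pole is $-\nu_J$, and the bounds follow. ∎

The $N$ misaligned agents contribute unstable poles. We will make the network imitate a rational function that has these poles but only stable zeros. Lemma 2 cancels the unwanted terms over a frequency band of polynomial width.

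**Theorem 1.** Let $\cos\theta<0$. There is $C_\theta$ such that, for every $N\ge2$, one can add at most $C_\theta\log N$ agents to $N$ agents of angle $\theta$, and choose the added angles and the weights $a_{ij}=a_{ji}\ge0$, so that (1) reaches consensus.

*Proof.* Fix an integer $l$ with $2^{l-1}\ge\kappa^5$, and put $d=3l+12$. Let $Z$ be the least power of two exceeding both $N^{20}$ and a sufficiently large constant depending on $\theta$. Implied constants, and constants $c>0$, depend only on $\theta$. Set

$$M=N-1,\quad \sigma=(-1)^M,\quad \eta=Z^{-2l},\quad \mu=Z^{2l-1}e^{-\mathrm i\theta},\quad \rho=-Z^3e^{\mathrm i\theta}.$$

*Step 1: The model function.* Let $T_M$ be the Chebyshev polynomial, with zeros $x_j=\cos\frac{(2j-1)\pi}{2M}$. Put

$$x=\frac{\rho-s}{\rho+s},\qquad R(s)=\frac1{T_M(x)}.$$

The only zero of $R$ is $-\rho$, in the left half-plane. Its poles $s_j=\rho(1-x_j)/(1+x_j)$ are in the right half-plane. We have $R(0)=1$, $R(\infty)=\sigma$, and

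$$\frac{s}{s-s_j}=\frac{(1+x_j)(x-1)}{2(x-x_j)},\qquad R=1+\sum_{j=1}^M\frac{r_j^0\,s}{s-s_j},\qquad r_j^0=\frac{-2}{(1-x_j^2)T_M'(x_j)}. \tag{4}$$

The formula for $x_j$ and the identity $|T_M'(x_j)|=M(1-x_j^2)^{-1/2}$ give

$$1\pm x_j\ge\frac1{2M^2},\qquad \frac2M\le|r_j^0|\le2,\qquad \frac{Z^3}{4M^2}\le|s_j|\le4M^2Z^3.$$

Define

$$\mathcal D=\{|s|\le\tfrac12\}\cup\{\operatorname{Re}s\ge0,\ |s|\le\tfrac12Z^5\},\qquad \mathcal U=\{s:\operatorname{dist}(x,[-1,1])\ge M^{-2}\},$$

with $-\rho$ included in $\mathcal U$. We use three elementary facts.

- On $\mathcal U$, we have $Z^3/(3M^2)\le|s|\le3M^2Z^3$ and $|s/(s-s_j)|\le3M^2$.
- On $\partial\mathcal D$, we have $|s-s_j|\ge c\max(|s|,|s_j|)$.
- If $\operatorname{dist}(x,[-1,1])\le M^{-2}$, then $|T_M(x)|\le3$. Indeed, writing $x=\cosh t$ gives $\cosh(\operatorname{Re}t)=(|x-1|+|x+1|)/2\le1+M^{-2}$, so $|T_M(x)|\le\cosh\sqrt2$.

*Step 2: The branch.* For $m=0,1,2$, put $\zeta_m=2+\omega^m$ and $v_m=\zeta_m/(2(s+\zeta_m))$. Let

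$$V=\sum_m v_m,\qquad g=\frac{3\eta}{2(1+s)^3},\qquad A=\Big(\frac{s+Z^2}{s+1}\Big)^l,\qquad B=\Big(1+\frac s{Z^4}\Big)^{d+3}.$$

The desired admittance is

$$y^\star=V-3+\frac{sV^2}{N\mu(1+s)^2}+g\,[A+\sigma(B-1)]. \tag{5}$$

It vanishes at zero. Expanding $B$ in powers of $1+s$ gives $y^\star=f+\Pi$. Here $f\in\mathcal F_Q$ has norm $O(1)$, for the fixed denominator $Q=(1+s)^{l+3}\prod_m(1+s/\zeta_m)^2$. The polynomial $\Pi$ has degree $d$ and vanishes at zero. In the variable $u=s/Z^5$, coefficient by coefficient,

$$\Pi=b\,(u^d+O(1/Z)),\qquad b=\tfrac32\sigma Z^l.$$

Apply Lemma 2 to $f$ with $2^J=Z^5$. This uses $O(\log Z)$ nodes. Their masses and the bound on $\psi$ are $O(Z^{l-1})$.

Add a star of weight $a=Z|b|$ whose polynomial $q$ is the degree-$d$ Taylor polynomial of

$$\exp\Big(\frac1a\int_0^s(\Pi(t)-\psi(t))\frac{dt}t\Big).$$

Cauchy's estimates give $q=1+\frac ba(u^d/d+O(1/Z))$, coefficient by coefficient in $u$. So $q$ has no zero in $|u|\le1/2$, and the star's masses are $O(Z^{l-4})$.

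The total admittance is $y=f+\psi+asq'/q$. The difference $y-y^\star$ vanishes to order $d+1$ at zero and is $O(|b|/Z)$ on $|u|\le1/2$. The Schwarz lemma and the form of $q$ give

$$y-y^\star=O(|b||u|^d/Z)\quad(|u|\le\tfrac12),\qquad |asq'|>c|b||q|\quad(|u|\ge\tfrac12). \tag{6}$$

*Step 3: The network.* Attach this branch to a massless hub. Join the hub by unit edges to three *relays* of masses $2/\zeta_m$. Add $N$ *main nodes* of mass $\mu$.

Connect the main nodes by a Laplacian with nonzero eigenvalues $|\mu s_j|-3/N$ and corresponding real orthonormal eigenvectors $e_j$. Any spectrum $0=\lambda_0<\lambda_1\le\dots\le\lambda_M$ is attainable. Take $\sum_j(\lambda_j-\lambda_{j-1})H_{N+1-j}$, where $H_i$ is the Laplacian of the complete graph on the first $i$ nodes with weights $1/i$. The $H_i$ are nested orthogonal projections (compare [9]).

Let $r_j$ be complex parameters with $|r_j-r_j^0|\le1/M$. These discs exclude zero, so we can choose $\beta_j=\sqrt{-6\eta\mu r_j}$ continuously. Note that $|\beta_j|^2=O(1/Z)$. Define $\xi_j\in\mathbb R^3$ by $\xi_{mj}=\frac23\operatorname{Re}(\bar\omega^m\beta_j)$. Then

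$$\sum_m\xi_{mj}=0,\qquad \sum_m\zeta_m\xi_{mj}=\beta_j. \tag{7}$$

Join relay $m$ to the main nodes with the weight vector $\mathbf 1/N+\sum_j\xi_{mj}e_j$. Its entries are positive, because the sum has norm $O(\sqrt{M/Z})$. These weights total $1$ at each relay and $3/N$ at each main node.

Eliminating the main nodes leaves the relay block $Y-G$, where

$$Y=\operatorname{diag}(1/v_m),\qquad G=\frac{\mathbf 1\mathbf 1^T}{3+N\mu s}+\sum_j\frac{\xi_j\xi_j^T}{\mu(s-s_j)}.$$

Therefore $\chi=\Delta\,q\,\Theta F$, where $\Delta$ is Hurwitz and

$$\Theta=\Big(\frac3N+\mu s\Big)\prod_j\mu(s-s_j)\cdot\det(Y-G),\qquad F=3+y-\mathbf 1^T(Y-G)^{-1}\mathbf 1.$$

The polynomial $\Theta$ is the principal minor on the relays and main nodes.

On $\mathcal U\cup\partial\mathcal D$, we have $G=O(1/|\mu s|)$. With $v=(v_0,v_1,v_2)^T$, the resolvent identity and (7) give

$$\mathbf 1^T(Y-G)^{-1}\mathbf 1=V+v^TGv+O(|\mu|^{-2}|s|^{-5}),\qquad v^T\xi_j=\frac{\beta_j}{2s}\big(1+O(1/|s|)\big).$$

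The term $V^2/(3+N\mu s)$ of $v^TGv$ cancels the third term of (5), up to $O(|\mu|^{-1}|s|^{-4})$. Using (6) and $|\eta\mu|=1/Z$, we find that $\Phi=F/g$ satisfies

$$\Phi=A+\sigma(B-1)+\sum_j\frac{r_js}{s-s_j}+O\Big(\frac Z{|s|}\Big)+O\Big(\frac1Z\Big|\frac s{Z^4}\Big|^{d+3}\Big) \tag{8}$$

on $\mathcal U\cup\partial\mathcal D$, uniformly in the $r_j$.

*Step 4: Tuning the weights.* The function $R$ is exponentially small in parts of $\mathcal U$, so (8) does not yet bound the relative error. On $\mathcal U$, put

$$E=\Phi-1-\sum_j\frac{r_js}{s-s_j}.$$

It is analytic, depends continuously on the $r_j$, and is $O(M^2/Z)$ by (8).

Let $\Gamma$ be the positively oriented curve $\operatorname{dist}(x,[-1,1])=M^{-2}$. The Lagrange polynomials $\ell_j(x)=T_M(x)/(T_M'(x_j)(x-x_j))$ satisfy $|\ell_j|\le3M$ on $\Gamma$. Consider the map

$$r_j\longmapsto r_j^0-\frac2{1+x_j}\cdot\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\ell_j(x)E}{x-1}\,dx,\qquad 1\le j\le M.$$

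The correction is $O(M^7/Z)$, so the parameter polydisc maps into itself. Choose a fixed point, by Brouwer's theorem.

By (4), the function $h=(\Phi-R)/(x-1)$ then satisfies $\oint_\Gamma\ell_jh\,dx=0$ for all $j$. It is analytic outside $\Gamma$ and vanishes at infinity. The $\ell_j$ span the polynomials of degree below $M$, so $h$ vanishes at infinity to order at least $M+1$.

Thus $\Phi/R-1=T_M(x)(x-1)h$ is analytic on all of $\mathcal U$. It is $O(M^{10}/Z)$ on $\Gamma$, so the maximum principle yields

$$\Phi=R\,(1+O(Z^{-1/2}))\quad\text{on }\mathcal U. \tag{9}$$

*Step 5: Counting zeros.* We claim that

$$\Phi=ABR\,(1+O(Z^{-1/2}))\quad\text{on }\partial\mathcal D. \tag{10}$$

At points of $\mathcal U$, this follows from (9), since $A$ and $B$ are $1+O(M^2/Z)$ there. At the other points of $\partial\mathcal D$,

$$|R|\ge\tfrac13,\qquad |A|\ge c\max(1,Z^2/|s|),\qquad |B|\ge c\max(1,|s/Z^4|^{d+3}).$$

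Hence (8) and $r_j-r_j^0=O(M^7/Z)$ give

$$\Phi=A+\sigma(B-1)+R-1+O(Z^{-1/2}|ABR|).$$

If $|s|\le Z^3$, then $B=1+O(1/Z)$ and $A+R-1=AR-(A-1)(R-1)$. Here $A-1=O(|A|Z^2/|s|)$, and $R-1=O(M^3|s|/Z^3)$ by (4).

If $|s|\ge Z^3$, then $A=1+O(1/Z)$ and $R+\sigma(B-1)=BR-(B-1)(R-\sigma)$. Here $B-1=O(|B||s|/Z^4)$, and $R-\sigma=O(M^3Z^3/|s|)$. In both cases (10) follows.

By (10), $F$ has winding number $-M$ along $\partial\mathcal D$. Since $\det(Y-G)/\det Y$ is close to 1 there, $\Theta$ has winding number $N$. The polynomial $q$ has winding number zero. The function $q\Theta F$ is analytic in $\mathcal D$, so it has exactly $N-M=1$ zero there, namely $s=0$.

For $\operatorname{Re}s\ge0$ and $|s|\ge Z^5/2$, we still have $G=O(1/|\mu s|)$. Thus $\Theta\ne0$ and $qF=asq'+O(|b||q|/Z)$, which is nonzero by (6). The network is therefore stable.

Finally, divide all masses by $|\mu|$. The main nodes become agents of angle $\theta$. The other $O(\log N)$ nodes have masses of modulus below $1/2$, and Lemma 1 replaces each by three agents. ∎

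### B. Nearly logarithmically many are necessary

We now show that $K$ nodes cannot sustain such a cancellation over more than $O(K\log 2K)$ octaves. The *log-length* of a set of radii is its measure for $dr/r$. The symbols introduced in the preceding proofs are free for reuse.

The first lemma is in the spirit of Beurling's minimum modulus estimate [10].

**Lemma 3.** Let $f$ be a nonconstant polynomial of degree at most $K$ with $f(0)=1$, and let $\delta$ be the least modulus of its zeros. Then $\min_{|\lambda|=r}|f(\lambda)|\ge8$ for all $r\ge\delta$ outside $O(K)$ intervals of total log-length $O(\log2K)$.

*Proof.* Scale so that $\delta=1$, and write the moduli of the zeros as $e^{t_j}$. For $|\lambda|=e^t$,

$$|f(\lambda)|\ge\prod_j|1-e^{t-t_j}|=e^{S(t)-U(t)},$$

where $S=\sum_j\log(1+e^{t-t_j})$ and $U=\sum_j\log\coth(|t-t_j|/2)$. The product is the modulus of a real polynomial in $e^t$, so it is below 8 on $O(K)$ intervals. If $t\ge5$ lies in one of them, then $S\ge t$, and hence $U\ge S/2\ge S'/2$.

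Write $\nu=S'=\sum_j\nu_j$, with $\nu_j=(1+e^{t_j-t})^{-1}$. Then $0\le\nu'\le\nu$, and $1/2\le\nu\le K$ for $t\ge0$. For $|t-t_j|\ge1$, the $j$th term of $U$ is $O(\nu_j')$. On $|t-t_j|\le1$, that term has bounded integral and $\nu$ varies by a factor of at most $e^2$, while $\int_{t_j}^{t_j+1}\nu_j'$ is a positive constant. Therefore

$$\int_0^\infty\frac U\nu\,dt=O\Big(\int_0^\infty\frac{\nu'}\nu\,dt\Big)=O(\log2K).$$

Markov's inequality completes the proof. ∎

A *grounded Laplacian* is a real symmetric positive definite matrix with nonpositive off-diagonal entries and nonnegative row sums. We use the standard facts that its inverse is entrywise nonnegative, and that its principal submatrices and Schur complements are again grounded Laplacians (see [8]).

**Lemma 4.** Let $P$ be a $K\times K$ grounded Laplacian, and let $W$ be an invertible complex diagonal matrix. For $|\lambda|$ outside $O(K^2)$ intervals of total log-length $O(K\log2K)$, the matrix $P-\lambda W$ is invertible and

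$$|(P-\lambda W)^{-1}|\le2P^{-1}\quad\text{entrywise}.$$

*Proof.* For an index set $Q$, let $T^Q(\lambda)$ be the inverse of the $Q$-block of $P-\lambda W$. Let $S^Q(\lambda)$ be the Schur complement on the other indices. Let $f_Q$ be the determinant of the block, normalized by $f_Q(0)=1$, and let $\delta(Q)$ be the least modulus of its zeros. We write $Q+c$ for $Q\cup\{c\}$. For $c\notin Q$ and $I$ disjoint from $Q$,

$$S^Q_{cc}=S^Q_{cc}(0)\frac{f_{Q+c}}{f_Q},\qquad T^{Q\cup I}=(T^Q\oplus0)+H(S^Q_{II})^{-1}H^T,\qquad H=\begin{bmatrix}-T^QP_{QI}\\ \mathrm{Id}\end{bmatrix}. \tag{11}$$

At $\lambda=0$, all terms of the middle formula are nonnegative. By *relative error* we mean the entrywise relative deviation from the value at $\lambda=0$.

*An elimination order.* Put $\gamma=1000K$, so that $|f_Q-1|<0.002$ for $|\lambda|\le\delta(Q)/\gamma$. Start from $Q_0=\emptyset$ and $r_0=\infty$. Let $Q_{j+1}=Q_j+c$, where $c\notin Q_j$ maximizes $\delta(Q_j+c)$, and set

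$$r_{j+1}=\min(r_j,\delta(Q_{j+1}))/\gamma.$$

Abbreviate $T^j=T^{Q_j}$ and $S^j=S^{Q_j}$.

By induction, $T^j$ has relative error at most $0.01$ on $|\lambda|\le r_j$. Indeed, on $|\lambda|\le r_{j+1}$ the Schwarz lemma reduces this error to $10^{-5}$, and (11) then gives the bound for $T^{j+1}$. The off-diagonal entries of $S^j$ inherit the bound $0.01$. For $i\le j$, $c\notin Q_j$ and $I=Q_j\setminus Q_i$, it follows that

$$S^i_{cc}-S^j_{cc}=S^i_{cI}\,T^j_{II}\,S^i_{Ic} \tag{12}$$

has relative error at most $0.04$ on $|\lambda|\le r_j$.

*Marks.* Mark every pair $(0,c)$. Thereafter, for $c\notin Q_j$, mark $(j,c)$ whenever $S^j_{cc}(0)$ is less than half its value at the previous mark of $c$.

At $\lambda=0$, eliminating an index $a$ reduces $S_{cc}$ by the fraction $S_{ac}^2/(S_{aa}S_{cc})\le|S_{ac}|/S_{aa}$. These fractions sum over $c$ to at most 1. Each noninitial mark uses fractions totaling more than $1/2$. Hence there are at most $3K$ marks.

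*Excluded radii.* Exclude $[r_j,\gamma r_j]$ for $1\le j\le K$. For each mark $(i,c)$, also exclude $[\delta(Q_i+c)/\gamma,\ \delta(Q_i+c)]$ and the intervals of Lemma 3 for $f_{Q_i+c}$. Their number and log-length are as claimed.

Let $r$ be any other radius. If $r<r_K$, we are done. Otherwise $\gamma r_{j+1}<r<r_j$ for some $j$. Then $r>\delta(Q_j+c)$ for every $c\notin Q_j$.

Fix such a $c$. Let $(i,c)$ be its last mark with $i\le j$, and put $p=S^i_{cc}(0)$, so that $p/2\le S^j_{cc}(0)\le p$. If $r\le\delta(Q_i+c)/\gamma$, then (11) and (12) give $|S^j_{cc}-S^j_{cc}(0)|\le0.05p$ on $|\lambda|\le r$. This is impossible, since $S^j_{cc}$ has a zero there.

Thus $r>\delta(Q_i+c)$, and $|f_{Q_i+c}|\ge8$ on $|\lambda|=r$. On that circle,

$$|S^j_{cc}|\ge 8p/1.002-1.04p\ge2S^j_{cc}(0).$$

Comparing the Neumann series about the diagonals gives $|(S^j)^{-1}|\le S^j(0)^{-1}$ entrywise. Formula (11) finishes the proof. ∎

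To apply Lemma 4, we isolate $O(k)$ agents around the $k$ exceptional ones. The final count uses Jensen's formula, as in the classical limitations on stabilizing unstable plants [11].

**Theorem 2.** For every $\epsilon\in(0,1]$ there is $C_\epsilon$ with the following property. If (1) reaches consensus, and at most $k\ge1$ of its $n$ agents have $\cos\theta_i>-\epsilon$, then

$$n\le(2k)^{C_\epsilon k}.$$

This holds for all weights $a_{ij}=a_{ji}\ge0$.

*Proof.* Constants now depend only on $\epsilon$. Assume $n>k$, and let $\mathcal H$ be a set of $k$ agents containing all those with $\cos\theta_i>-\epsilon$. Put $A(\lambda)=L-\lambda W$. Its determinant has $n-1$ zeros in $\operatorname{Re}\lambda>0$.

Let $A^0(\lambda)$ be the same matrix with the masses in $\mathcal H$ changed to $-1$. Put $\phi=\arcsin\epsilon$ and $\Sigma=\{\lambda\ne0:|\arg\lambda|<(\pi+\phi)/2\}$. The negated masses in $A^0$ have real parts at least $\epsilon$ and arguments within $\pm(\pi/2-\phi)$. Hence, with $c_0=\epsilon\sin(\phi/4)$,

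$$|z^*A^0(\lambda)z|\ge c_0\,(z^*Lz+|\lambda|\|z\|^2),\qquad\lambda\in\Sigma. \tag{13}$$

*Step 1: A small core.* Let $m=\lceil16/c_0\rceil$. Let $\mathcal G_t$ be the graph on all agents with the edges of weight at least $t$. Call a component $S$ of $\mathcal G_t$ *light* if $|S|\le m|S\cap\mathcal H|$. Let $\mathcal C$ be the union of the light components over all $t>0$, and put $K=|\mathcal C|$.

We have $\mathcal H\subset\mathcal C$. Components are nested or disjoint, so $k\le K\le mk$. We may assume $K<n$. Then $P=L_{\mathcal C\mathcal C}$ is a grounded Laplacian.

Shrink the complement of $\mathcal C$ to a single ground node, adding parallel weights. For $c\in\mathcal C$, let $\tau_c$ be the largest $t$ such that a path with all weights at least $t$ joins $c$ to ground. Cauchy–Schwarz along that path gives

$$|z_c|^2\le\frac K{\tau_c}z^*Pz,\qquad\text{and hence}\qquad (P^{-1})_{cd}\le\frac K{\sqrt{\tau_c\tau_d}}. \tag{14}$$

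Let $\Lambda=C_1k^3$, with $C_1$ a sufficiently large constant. Call a radius *bad* if it is excluded by Lemma 4 for $A_{\mathcal C\mathcal C}$, or lies in some $[\tau_c/\Lambda^2,\Lambda^2\tau_c]$. Call it *good* otherwise. The bad radii form $O(K^2)$ intervals of total log-length $T=O(K\log2K)$.

For a good $r$, put $X=\{c\in\mathcal C:\tau_c<r\}$ and $X'=\mathcal C\setminus X$. Let $Y$ consist of all agents outside $X$.

*Step 2: $X$ has little effect on $Y$.* We show that $A_{XX}(\lambda')$ is invertible for $|\lambda'|=r$, and that

$$E(\lambda'):=L_{YX}A_{XX}(\lambda')^{-1}L_{XY}\quad\text{satisfies}\quad\|E(\lambda')\|\le c_0r/4. \tag{15}$$

Each edge from $c\in X$ to $X'$ or to ground has weight at most $\tau_c$. With $\Omega=\operatorname{diag}(\sqrt{\tau_c})_{c\in X}$, this gives

$$\|L_{YX}\Omega^{-1}\|^2\le K^2\sum_{c\in X}\tau_c\le K^3r/\Lambda^2.$$

By (14), $P_{X'X'}\succeq(\Lambda^2r/K^2)\,\mathrm{Id}$, so $\|A_{X'X'}(\lambda')^{-1}\|\le1/r$.

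The inverse of $S=A_{XX}-L_{XX'}A_{X'X'}^{-1}L_{X'X}$ is a block of $A_{\mathcal C\mathcal C}^{-1}$. Lemma 4 and (14) thus give $\|\Omega S^{-1}\Omega\|\le2K^2$. Also $\|\Omega^{-1}(A_{XX}-S)\Omega^{-1}\|\le K^3/\Lambda^2$, so $\|\Omega A_{XX}^{-1}\Omega\|\le4K^2$. Therefore $\|E\|\le4K^5r/\Lambda^2$, which proves (15).

*Step 3: The exceptional agents in $Y$ are outweighed.* Put $\mathcal E(z)=z^*Lz/r+\|z\|^2$. We claim that

$$\sum_{h\in\mathcal H\setminus X}|z_h|^2\le\frac{c_0}4\mathcal E(z). \tag{16}$$

First consider those $h$ whose component $S$ in $\mathcal G_{\Lambda r}$ is not light. The ball of radius $mk$ about $h$ in $S$ has at least $\min(|S|,mk)\ge m|S\cap\mathcal H|$ nodes. We can therefore greedily assign $m$ nodes of its ball to each such $h$, with disjoint assignments. For a node $j$ assigned to $h$,

$$|z_h|^2\le2|z_j|^2+(2mk/\Lambda)\,\mathcal E(z).$$

Averaging over $j$ and summing, these $h$ contribute at most $(2/m+2mk^2/\Lambda)\mathcal E(z)$.

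Every remaining $h$ has a light component, which lies in $\mathcal C$. Since $\tau_h>\Lambda^2r$, a path of weights above $\Lambda^2r$ joins $h$ to some $c\in\mathcal C$ with $\sum_{e\notin\mathcal C}a_{ce}>\Lambda^2r$. Each of these $a_{ce}$ is below $\Lambda r$, because $c$ is in the component of $h$. Minimizing over the $z_e$ gives

$$\mathcal E(z)\ge\sum_{e\notin\mathcal C}\frac{a_{ce}}{a_{ce}+r}|z_c|^2\ge\frac\Lambda2|z_c|^2.$$

Hence $|z_h|^2\le(4/\Lambda+2K/\Lambda^2)\mathcal E(z)$. Summing over $h$ proves (16).

The matrix $A-A^0$ is diagonal and supported on $\mathcal H$, with entries of modulus at most $2|\lambda|$. So (13), (15) and (16) give

$$\|(A_{YY}(\lambda)-E(\lambda))^{-1}\|\le\frac4{c_0r},\qquad\lambda\in\Sigma,\ |\lambda|=r. \tag{17}$$

In particular, every zero of $\det A$ in the open right half-plane has a bad modulus.

*Step 4: Counting zeros.* Fix a bad interval. Within logarithmic distance $2T+1$ of all its points there is an $r$ such that every radius within a factor $\exp(c_1/K^2)$ of $r$ is good, for a constant $c_1>0$. The set $X$ is the same for all these radii, so no zero of $\det A_{XX}$ has such a modulus. Estimating each linear factor gives

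$$\max_{|\lambda'|=r}|\det A_{XX}(\lambda')|\le e^{O(K\log2K)}|\det A_{XX}(r)|. \tag{18}$$

Define

$$\Psi(\lambda,\lambda')=\det A_{XX}(\lambda')\,\frac{\det(A_{YY}(\lambda)-E(\lambda'))}{\det A^0_{YY}(\lambda)}.$$

By the Schur formula, this is a polynomial of degree at most $K$ in $\lambda'$. The function $\psi(\lambda)=\Psi(\lambda,\lambda)$ is analytic in $\Sigma$ and has the same zeros there as $\det A$.

For $|\lambda'|=r$, the two matrices in the quotient differ by a matrix of rank at most $2K$ and norm at most $2|\lambda|+r$. By (17), the quotient has modulus at least $e^{-O(K)}$ at $\lambda=\lambda'=r$. By (13), it has modulus at most $e^{O(K)}\max(1,r/|\lambda|)^{2K}$ for all $\lambda\in\Sigma$. A polynomial of degree $K$ grows by at most the factor $(|\lambda'|/r)^K$ outside the circle of radius $r$. With (18), we obtain

$$|\psi(\lambda)/\psi(r)|\le e^{O(K\log2K)}\max(|\lambda|/r,\ r/|\lambda|)^{2K}.$$

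Thus the function

$$\frac{\psi(\lambda)}{\psi(r)}\Big(\frac{4r\lambda}{(\lambda+r)^2}\Big)^{2K}$$

equals 1 at $r$ and is bounded by $e^{O(K\log2K)}$ in $\Sigma$.

Map $\Sigma$ to the unit disc by $\zeta=(u-1)/(u+1)$, where $u=(\lambda/r)^{\pi/(\pi+\phi)}$. Jensen's formula gives $\sum(1-|\zeta|^2)=O(K\log2K)$, summed over the zeros. A zero with positive real part and modulus in the chosen bad interval contributes

$$1-|\zeta|^2=\frac{4\operatorname{Re}u}{|u+1|^2}\ge e^{-2T-1}\cos\frac{\pi^2}{2(\pi+\phi)}.$$

There are therefore at most $e^{O(K\log2K)}$ such zeros. Summing over the $O(K^2)$ bad intervals bounds $n-1$, and $K\le mk$ completes the proof. ∎

**Corollary 1.** Fix $\theta$ with $\cos\theta<0$. Let $k_\theta(N)$ be the least number of agents that must be added to $N$ agents of angle $\theta$ to obtain consensus, when the added angles and the symmetric nonnegative weights are free. Then, for large $N$,

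$$c_\theta\frac{\log N}{\log\log N}\le k_\theta(N)\le C_\theta\log N,\qquad c_\theta>0.$$

*Proof.* Apply Theorem 1, and Theorem 2 with $\epsilon=-\cos\theta$. ∎

## IV. Examples

### A. Example 1: Three agents, one reversed

Take $\theta_1=\pi$, $\theta_2=-\theta_3=\varphi$, $a_{12}=a_{13}=1$ and $a_{23}=a$. Then

$$-\chi(s)/s=s^2+2\big((1+a)\cos\varphi-1\big)s+(1+2a)(1-2\cos\varphi).$$

Consensus holds exactly when $1/(1+a)<\cos\varphi<1/2$. This range is empty for $a=1$ and nonempty for every $a>1$. The two additional agents must themselves be misaligned by more than $\pi/3$.

### B. Example 2: Many agents just beyond $\pi/2$

The constant in Theorem 2 must depend on $\epsilon$. Let $\epsilon=1/(4n)$, $w_1=1$, and $w_j=-\epsilon+(-1)^j\mathrm i\sqrt{1-\epsilon^2}$ for $2\le j\le n$. The partial sums $m_j=w_1+\dots+w_j$ satisfy $\operatorname{Re}m_j\ge3/4$ and $|m_j|^2\le2$. Hence

$$\operatorname{Re}(1/m_{j-1}+1/w_j)\ge3/8-\epsilon>0.$$

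Start with one node of mass $m_n$, and split off $w_n,\dots,w_2$ by Lemma 1(b). The resulting weighted star reaches consensus, although all agents but one have $\cos\theta_i=-1/(4n)$.

## V. Discussions

Theorem 2 covers the unit weights of [3]. Theorem 1, however, cannot hold under that restriction.

**Proposition 1.** Let $a_{ij}\in\{0,1\}$. If $N\ge1$ reversed agents and $k\ge1$ other agents reach consensus, then $N<2k^2$.

*Proof.* The trace of $W^{-1}L$ has positive real part. So the reversed agents have a smaller total degree than the others, and hence fewer edges among themselves. Thus fewer than $k^2$ of them have a reversed neighbor.

The remaining reversed agents have degrees in $\{1,\dots,k\}$. Suppose more than $k$ of them share a degree $m$. Then some nonzero vector $z$ supported on them has $(Lz)_h=0$ at all $k$ other agents. It satisfies $W^{-1}Lz=-mz$, which contradicts consensus. So at most $k^2$ reversed agents remain. ∎

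Theorem 1 is an existence result. It relies on a very precise cancellation, and we give no estimate of its robustness or transients. It therefore does not weaken the design advice of [3] to keep all angles below $\pi/2$. It does show that no fixed proportion of reversed agents below one forces divergence on all weighted graphs.

We leave three questions open: whether the factor $\log\log N$ can be removed, whether Theorem 1 extends to $N$ arbitrary prescribed angles, and whether the proportion of reversed agents can tend to one with unit weights.

## VI. Conclusion

On undirected graphs with freely chosen weights, $N$ agents sharing a fixed misalignment beyond $\pi/2$ can be brought to consensus by $O(\log N)$ additional agents of suitable angles. At least $\Omega(\log N/\log\log N)$ are required. Thus, for angles bounded away from the threshold $\pi/2$, the failure of consensus proved in [3] survives a nearly logarithmic number of exceptional agents, and on weighted graphs it cannot be extended beyond a logarithmic number.
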